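# Minimax Regret of Contextual Combinatorial Bandits With Changing Action Sets for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a contextual semi-bandit problem in which up to $M$ base arms arrive in each of $T$ rounds and the agent plays a feasible set of at most $K$ of them. Regret bounds for kernel models of this problem are usually stated through the maximum information gain. We determine the minimax regret itself, up to logarithmic factors, for every kernel, every noise level and all $T$, $K$ and $M\ge 2K$, when the mean outcome function has bounded norm in the reproducing kernel Hilbert space (RKHS). The answer is an explicit function of the smallest eigenvalues of kernel matrices, and it can be polynomially smaller than the information gain rate. It is attained by a new algorithm, Combinatorial Layered Elimination with Audited Ridge estimates (CLEAR). For linear outcomes in unrestricted dimension and $K=1$, the regret is $\tilde O(M^{1/4}T^{3/4})$, which matches a lower bound of Abe and Long from 1999. We also determine, for every kernel, the optimal Bayesian regret for monotone Lipschitz rewards under a Gaussian process prior.

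## 1 Introduction

In many sequential decision problems, an agent picks several items at once from a pool that changes over time. Each item carries a context, and the agent sees noisy outcomes only for the items it picks. Nika, Elahi and Tekin (2025) call this the contextual combinatorial multi-armed bandit with changing action sets (C3-MAB).

An item may never return, so the agent must generalize across contexts. Kernels are the standard way to do this. Nika et al. place a Gaussian process (GP) prior on the mean outcomes and show that their algorithm O'CLOK-UCB has regret $\tilde O(\sqrt{\lambda^*KT\gamma_{KT}})$. Here $\gamma_{KT}$ is the maximum information gain, and $\lambda^*$ is a covariance eigenvalue that can be as large as $K$. They ask whether the dependence on $K$ is tight.

Behind this is a more basic question: **given a kernel, what is the best possible regret when action sets change?** Even for $K=1$, there are two incomparable families of upper bounds. One gives $\sqrt{T\gamma_T}$, with only logarithmic dependence on $M$. The other has a better exponent of $T$ but pays a factor $\sqrt M$. We answer the question and find that neither family is optimal in general.

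### 1.1 Our contributions

- We give matching upper and lower bounds, up to a factor $O(\log^{7/2}(MT))$, on the minimax regret over an RKHS ball (Theorem 1). The constants are universal. No continuity, eigenvalue decay or structure of the context space is assumed, and the noise may be zero.
- Our algorithm adapts to the set of contexts that actually arrive, without knowing that set. For additive rewards it can be run with an exact linear optimization oracle.
- We obtain the rates for linear, RBF and Matérn kernels (Corollary 1). The linear and Matérn rates improve polynomially on earlier bounds already for $K=1$ (Table 1).
- Under a GP prior, we show that O'CLOK-UCB is optimal up to logarithms for every kernel, with a rate in which $\lambda^*$ does not appear (Theorem 2). This settles the worst-case dependence on $K$.

### 1.2 Related work

The C3-MAB was studied under Hölder and Lipschitz assumptions by Chen et al. (2018) and Nika et al. (2020), and under GP priors by Nika et al. (2025) and Sandberg et al. (2023). For linear outcomes in dimension $D$, Takemura et al. (2021) obtain $\tilde O(D\sqrt{KT}+DK)$, which is optimal when the number of base arms is unrestricted.

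For $K=1$, Valko et al. (2013) obtain $\tilde O(\sqrt{T\gamma_T})$ over an RKHS ball, using the layering technique of Auer (2002). When the whole domain is available in every round, nearly matching lower bounds are due to Scarlett et al. (2017) for Matérn and RBF kernels, and to Ma and Scarlett (2026) for non-constant continuous kernels on compact domains. These lower bounds do not restrict $M$ or treat $K>1$.

A second approach charges regret to squared prediction error through randomized exploration. Abe and Long (1999) introduced it for linear outcomes of bounded norm. They proved an upper bound $O(M^{1/2}T^{3/4})$ and a lower bound $\Omega(M^{1/4}T^{3/4})$, and we know of no earlier work closing this gap. Foster and Rakhlin (2020) extend the approach to general online regression oracles.

CLEAR applies the two approaches to different parts of the estimation error. Layering controls the noise, and randomized exploration controls only the bias. Thus only the bias pays for $M$.

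We assume that arrivals are fixed before play, as do Nika et al. (2025). For arrivals that react to the agent in the linear case, see Jin (2026).

**Table 1.** Regret for $K=1$, unit norm and unit noise, up to logarithms and capped at $T$. Here $\theta=D/(4\nu+4D)<1/4$. The Matérn entry in the second row uses online kernel ridge regression as the oracle.

| Work | Matérn-$\nu$ kernel on $[0,1]^D$ | Linear kernel, any dimension |
|---|---|---|
| Valko et al. (2013) | $T^{(\nu+D)/(2\nu+D)}$ | $T$ |
| Abe and Long (1999); Foster and Rakhlin (2020) | $M^{1/2}T^{1/2+\theta}$ | $M^{1/2}T^{3/4}$ |
| **This paper** (upper and lower) | $\min\{T^{(\nu+D)/(2\nu+D)},\,M^{\theta}T^{1/2+\theta}\}$ | $M^{1/4}T^{3/4}$ |

Section 2 sets up the problem, Section 3 describes the algorithm and Section 4 states the bounds. Section 5 concludes, and Appendix A contains the proofs.

## 2 Problem formulation

We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm and $\mathbb I$ for an indicator. Unless stated otherwise, $c$ and $C$ are positive universal constants. We put $A=M/K$ and assume $A\ge2$.

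### 2.1 Base arms, super arms and rewards

In round $t$, the agent sees $M_t\le M$ base arms with contexts $x_{t,i}\in\mathcal X$, which need not be distinct. It also sees a nonempty family $\mathcal S_t$ of feasible super arms. These are subsets of $[M_t]$, possibly empty, of size at most $K$.

After choosing $S_t\in\mathcal S_t$, the agent observes $f(x_{t,i})+\xi_{t,i}$ for every $i\in S_t$. The function $f$ is unknown. The variables $\xi_{t,i}$ are independent, centered and $\sigma$-sub-Gaussian, with $\sigma\ge0$.

The expected reward of $S$ under a vector $v$ of mean outcomes is $u_t(S,v)$, and $u_t$ is known in round $t$.

**Assumption 1** (Lipschitz continuity). For all $t,S,v,v'$, we have $|u_t(S,v)-u_t(S,v')|\le\sum_{i\in S}|v_i-v_i'|$.

Another Lipschitz constant only rescales the regret. Rewards are *additive* if $u_t(S,v)=\sum_{i\in S}v_i$, as in weighted matching. They are *monotone* if $u_t(S,v)$ is nondecreasing in each $v_i$. For a function $g$ on $\mathcal X$, we abbreviate $u_t(S,(g(x_{t,i}))_i)$ to $u_t(S,g)$.

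### 2.2 The learning problem

The *arrival sequence* of contexts, feasible families and reward functions is arbitrary and fixed before play. The agent learns it one round at a time. We denote the set of all contexts in it by $\mathcal X_{\overline T}$. For $\alpha\in(0,1]$, let
$$R_\alpha(T)=\sum_{t=1}^T\Big(\alpha\max_{S\in\mathcal S_t}u_t(S,f)-u_t(S_t,f)\Big),\qquad R(T)=R_1(T).$$

### 2.3 Putting structure on outcomes via kernels

Let $k$ be a positive semidefinite kernel on an arbitrary set $\mathcal X$, normalized so that $\sup_xk(x,x)=1$. Except in Theorem 2, we assume that $f$ has RKHS norm at most $B$. The agent knows $k,B,\sigma,K,M$ and $T$.

The *minimax regret* $R^*$ is the infimum over policies of the supremum of $\mathbb E R(T)$ over arrival sequences, functions $f$ and noise laws.

Suppose outcomes $y$ have been observed at $x_1,\dots,x_N$. Let $G=[k(x_i,x_j)]$ be the kernel matrix and $\mathbf k(x)=[k(x_i,x)]_i$. For a regularizer $\lambda>0$, define
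$$\mu(x)=\mathbf k(x)^\top(G+\lambda I)^{-1}y,\qquad s^2(x)=k(x,x)-\mathbf k(x)^\top(G+\lambda I)^{-1}\mathbf k(x).\tag{1}$$
These are the GP posterior mean and variance for noise variance $\lambda$. We have $s\le1$, and $s$ cannot decrease when data are deleted or $\lambda$ is increased.

### 2.4 Information gain and interpolation radii

The maximum information gain $\gamma_N$ is the supremum of $\frac12\log\det(I+\sigma^{-2}G)$ over kernel matrices of $N$ contexts. Our bounds use a different quantity.

**Definition 1.** The $n$-th *interpolation radius* of $\mathcal Y\subseteq\mathcal X$ is
$$\omega_n(\mathcal Y)=\sup_{x_1,\dots,x_n\in\mathcal Y}\sqrt{\lambda_{\min}\big([k(x_i,x_j)]_{i,j\le n}\big)}.$$

The radii are nonincreasing in $n$. When $G$ is invertible, the least squared RKHS norm of a function with values $v$ is $v^\top G^{-1}v$. So $B\omega_n$ measures the largest Euclidean ball of mean vectors that the model allows on some $n$ contexts.

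## 3 The learning algorithm

CLEAR keeps a guess $\rho\ge KB$ of the achievable regret. From the guess it computes
$$d=\min\Big\{T,\frac{\rho^2}{\sigma^2KT}\Big\},\quad \chi=\max\Big\{1,\frac dA\Big\},\quad h_0=\frac{\rho\sqrt\chi}{BKT},\quad \lambda=\frac{KTh_0^2}{d},\tag{2}$$
with $d=T$ if $\sigma=0$. It sets $\tau=8\sqrt{\lambda/K}$ if $\chi>1$, and $\tau=0$ otherwise. These choices give
$$h_0\ge 1/T,\qquad \lambda B^2\ge\chi\sigma^2,\qquad\text{and}\qquad \lambda B^2=\frac{\rho^2}{MT}\ \text{ if }\chi>1.\tag{3}$$

Observations are divided among $L=\lceil\log_2(2T)\rceil$ layers. Let $\mu_{t,\ell}$ and $s_{t,\ell}$ be given by (1), using the data in layer $\ell$ before round $t$. Put
$$\beta=\sqrt{2\log(2MT^2L)},\qquad\Delta_\ell=2^{-\ell}KB,\qquad\eta_\ell=\min\{1,\rho/(T\Delta_\ell)\},$$
and define the *width*
$$w_{t,\ell}(x)=B\,s_{t,\ell}(x)\Big(\frac{\beta}{\sqrt\chi}+\mathbb I\{s_{t,\ell}(x)>\tau\}\Big).\tag{4}$$
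The width is not a full confidence radius, because it ignores the bias wherever $s_{t,\ell}\le\tau$. Occasional random *audits* control the omitted bias on average.

The algorithm works with distributions $p$ on $\mathcal S_t$. Let $q_i(p)$ be the probability that base arm $i$ is selected under $p$. Write
$$u_t(p,g)=\mathbb E_{S\sim p}\,u_t(S,g),\qquad \langle p,g\rangle=\sum_iq_i(p)g(x_{t,i}).$$
A *cover* of a polytope $\mathcal P$ of distributions is a $\pi\in\mathcal P$ such that
$$\langle p,g\rangle^2\le4M\log(1+M)\,\langle\pi,g^2\rangle\quad\text{for all }p\in\mathcal P\text{ and all }g.\tag{5}$$
Lemma 4 constructs one. All ties below are broken by fixed rules.

**Algorithm 1 (CLEAR).** Start with $\rho=KB$, empty layers and a zero counter for each layer. In round $t$:

1. Let $\mathcal P_1=\{p:u_t(p,0)\ge\max_{S\in\mathcal S_t}u_t(S,0)-4KB\}$.
2. For $\ell=1,\dots,L$:
   - **Explore.** If $\max_{p\in\mathcal P_\ell}\langle p,w_{t,\ell}\rangle>\Delta_\ell$, let $p_t$ be a maximizer, set $\ell_t=\ell$ and go to step 3.
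   - **Audit.** Otherwise toss a coin with success probability $\eta_\ell$. On success, let $p_t$ be the cover of $\mathcal P_\ell$, set $\ell_t=\ell$ and go to step 3.
   - **Eliminate.** Otherwise let $\mathcal P_{\ell+1}$ consist of the $p\in\mathcal P_\ell$ with $u_t(p,\mu_{t,\ell})\ge\max_{p'\in\mathcal P_\ell}u_t(p',\mu_{t,\ell})-4\Delta_\ell$.
3. Play $S_t\sim p_t$. Store its contexts and outcomes in layer $\ell_t$ only, and add $\sum_{i\in S_t}w_{t,\ell_t}(x_{t,i})$ to that layer's counter.
4. If this counter exceeds $1100(\beta+1)L^2\rho$, double $\rho$ and reset all layers and counters.

Since $\eta_L=1$, step 2 always selects a distribution.

For additive rewards, the computations depend on $p$ only through $q(p)$. A round then solves $O(M+L)$ linear programs over the convex hull of $\mathcal S_t$ intersected with at most $L$ half-spaces. Given an exact linear optimization oracle for $\mathcal S_t$, the ellipsoid method solves these programs, and decomposes their solutions into super arms, in polynomial time (Grötschel et al., 1988). For general rewards, the programs have one variable per super arm.

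## 4 Regret bounds

For $\mathcal Y\subseteq\mathcal X$ with radii $\omega_n=\omega_n(\mathcal Y)$, define
$$a_n=KB\omega_n\min\{n,\sqrt{AT}\},\qquad b_n=\min\Big\{\sigma\sqrt{KTn},\ KTB\omega_n\min\{1,\sqrt{A/n}\}\Big\},$$
$$\Psi(\mathcal Y)=\max_{1\le n\le T}\max\{a_n,b_n\}.\tag{6}$$
The term $b_n$ is the cost of learning $n$ means through noise. The term $a_n$ is the cost of trying contexts for the first time, when a mistake can be made $K$ times before any feedback arrives. It remains when $\sigma=0$.

**Theorem 1.** *Let $k$ be any kernel as in Section 2.3, and let $B>0$, $\sigma\ge0$, $T\ge1$ and $M\ge2K$.*

*(i) On every arrival sequence satisfying Assumption 1, CLEAR has*
$$\mathbb E R(T)\le C\log^{7/2}(MT)\,\max\{KB,\Psi(\mathcal X_{\overline T})\}.$$

*(ii) There is an arrival sequence with additive rewards such that, under Gaussian noise, every policy has $\mathbb E R(T)\ge c\,\Psi(\mathcal X)$ for some $f$ of norm at most $B$. This holds even if the policy knows the sequence in advance.*

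*Since $\Psi(\mathcal X)\ge KB$, it follows that*
$$c\,\Psi(\mathcal X)\le R^*\le C\log^{7/2}(MT)\,\Psi(\mathcal X).$$

The next lemma connects the two bounds. A *batch sequence* in $\mathcal Y$ consists of at most $T$ lists $X_1,X_2,\dots$, each containing at most $K$ contexts from $\mathcal Y$. Let $s_t$ be given by (1) with data $X_1,\dots,X_{t-1}$. List entries are counted with multiplicity.

**Lemma 1.** *Let $0<h<1$ and suppose that $n_h=\#\{n\ge1:\omega_n(\mathcal Y)\ge h/4\}$ is finite. In every batch sequence in $\mathcal Y$, the number $N_h$ of entries $x\in X_t$ with $s_t(x)>h$, totaled over $t$, satisfies*
$$N_h\le128\,n_h\,(K+\lambda/h^2)\log(2/h).$$

**Remark 1.** The batch size enters Lemma 1 additively, which is why $\lambda^*$ does not appear in our bounds. When $K=B=\sigma=1$ and $M\ge T$, we have $c\Psi(\mathcal X)^2\le T\gamma_T\le C\Psi(\mathcal X)^2\log(2T)$. Thus the usual information gain rate is the many-arm case of (6).

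**Corollary 1.** *Let $B=\sigma=1$. Up to logarithmic factors, the minimax regret is as follows. In the last two cases, the hidden factors may depend on $D$ and the kernel parameters.*

- *Linear kernel on the unit ball of dimension $D\le\infty$:*
$$\sqrt{KT\min\{D,\,KT,\,\sqrt{MT}\}}+K\min\{D,\,T,\,\sqrt{MT/K}\}.$$
*For $K=1$, this has order $\min\{T,\sqrt{DT},M^{1/4}T^{3/4}\}$.*
- *RBF kernel on $[0,1]^D$:* $\ \sqrt{KT}+K$.
- *Matérn kernel of smoothness $\nu>0$ on $[0,1]^D$:*
$$\min\Big\{(KT)^{\frac{\nu+D}{2\nu+D}},\ \sqrt{KT}\,(MT)^{\frac{D}{4(\nu+D)}}\Big\}+K\min\big\{T,\sqrt{MT/K}\big\}^{(1-\nu/D)_+}.$$

*If $\sigma=0$ instead, only the second summand remains in each case.*

We now turn to the GP model. O'CLOK-UCB computes (1) from all past data with $\lambda=\sigma^2$. It forms the index $U_t=\mu_t+\sqrt{\beta_t}\,s_t$, where $\beta_t=2\log(M\pi^2t^2/(3\delta))$ and $\delta\in(0,1)$. An $\alpha$-approximation oracle then returns $S_t$ with $u_t(S_t,U_t)\ge\alpha\max_Su_t(S,U_t)$.

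Let $\Psi_{\rm GP}$ be (6) evaluated at $B=1$ and $A=T$, that is,
$$\Psi_{\rm GP}(\mathcal Y)=\max_{n\le T}\max\Big\{Kn\omega_n,\ \min\{\sigma\sqrt{KTn},\,KT\omega_n\}\Big\}.$$

**Theorem 2.** *Let $f\sim\mathrm{GP}(0,k)$, let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let the rewards be monotone and satisfy Assumption 1. On every fixed arrival sequence, O'CLOK-UCB has*
$$\mathbb E R_\alpha(T)\le C\sqrt{\beta_T}\,\log^2(2T)\max\{K,\Psi_{\rm GP}(\mathcal X_{\overline T})\}.$$
*Conversely, there is such a sequence with $2K$ base arms per round on which every policy has $\mathbb E R(T)\ge c\,\Psi_{\rm GP}(\mathcal X)$.*

For a Matérn kernel and $\sigma=1$, this rate is $(KT)^{(\nu+D)/(2\nu+D)}+KT^{(1-\nu/D)_+}$. The lower bound in Theorem 2 uses non-additive rewards.

## 5 Conclusion

The interpolation radii of a kernel determine the minimax regret of the C3-MAB up to logarithms, both over an RKHS ball and under a GP prior. In the RKHS model, the number of available base arms can affect the regret polynomially, and auditing the bias attains the optimal dependence.

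Our rates are worst cases over feasible families, so particular families may be easier. The logarithmic factors are not optimized. We leave open whether the rate of Theorem 1 can be attained for general monotone rewards using only an approximation oracle.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- L. Chen, J. Xu and Z. Lu. Contextual combinatorial multi-armed bandits with volatile arms and submodular reward. *NeurIPS*, 2018.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
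- D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- A. Naor and P. Youssef. Restricted invertibility revisited. In *A Journey Through Discrete Mathematics*. Springer, 2017.
- A. Nika, S. Elahi and C. Tekin. Contextual combinatorial volatile multi-armed bandit with adaptive discretization. *AISTATS*, 2020.
- A. Nika, S. Elahi and C. Tekin. Contextual combinatorial bandits with changing action sets via Gaussian processes. *TMLR*, 2025. arXiv:2110.02248.
- J. Sandberg, N. Åkerblom and M. Haghir Chehreghani. Bayesian analysis of combinatorial Gaussian process bandits. arXiv:2312.12676, 2023.
- J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
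- D. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 2012.
- K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura and K. Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*, 2021.
- S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia and D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.
- M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.
- F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 2013.

## Appendix A: Missing proofs

### A.1 Auxiliary lemmas

We use the restricted invertibility theorem of Spielman and Srivastava (2012), with their parameter $\varepsilon=1/2$:

> Every nonzero positive semidefinite $N\times N$ matrix $H$ has a principal submatrix of order at least $\lfloor\operatorname{tr}H/(4\|H\|)\rfloor$ whose eigenvalues are all at least $\operatorname{tr}H/(4N)$.

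Let $G$ be the kernel matrix of $N$ contexts in $\mathcal Y$, with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ padded with zeros. We claim that
$$\sum_{j\ge4n}\kappa_j\le4N\omega_n^2.$$
Estimates of this form appear in Naor and Youssef (2017).

The claim is trivial if $\kappa_{4n}=0$. Otherwise, form $H\preceq G$ by replacing each $\kappa_j$ with $\min\{\kappa_j,\kappa_{4n}\}$. Then $\operatorname{tr}H\ge4n\|H\|$. So some $n\times n$ principal submatrix of $H$, and hence of $G$, has smallest eigenvalue at least $\operatorname{tr}H/(4N)$. Since $\operatorname{tr}H\ge\sum_{j\ge4n}\kappa_j$, the claim follows.

Apply concavity of the logarithm to the first $4n$ eigenvalues, whose sum is at most $N$. Apply $\log(1+z)\le z$ to the others. For every $\Lambda>0$, this gives
$$\log\det(I+G/\Lambda)\le4n\log\Big(1+\frac{N}{4n\Lambda}\Big)+\frac{4N\omega_n^2}{\Lambda}.\tag{7}$$

**Proof of Lemma 1.** If $n_h=0$, then $s_t\le\omega_1<h$ and $N_h=0$. So assume $n_h\ge1$ and $N=N_h\ge1$. Put $n=n_h+1$, so that $\omega_n<h/4$.

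Keep only the $N$ entries being counted, and raise the regularizer to $\Lambda=\lambda+Kh^2$. Every kept entry still has posterior variance above $h^2$. Let $\Sigma_t$ be the posterior covariance matrix of the $m_t\le K$ kept entries of batch $t$, given the earlier kept entries. Successive Schur complements give
$$\log\det(I+G/\Lambda)=\sum_t\log\det(I+\Sigma_t/\Lambda)\ge\sum_t\log\Big(1+\frac{m_th^2}{\Lambda}\Big)\ge\frac{Nh^2}{2\Lambda}.$$
Here we used $\det(I+H)\ge1+\operatorname{tr}H$ for $H\succeq0$, and then $m_th^2\le\Lambda$.

Comparing with (7), the number $y=Nh^2/(16n\Lambda)$ satisfies $y\le\log(1+4y/h^2)$. Hence $e^{y/2}\le(e^y-1)/y\le4/h^2$, so $y\le4\log(2/h)$. The lemma follows because $n\le2n_h$. ∎

**Lemma 2.** *Let $A\ge1$ and $\rho\ge\max\{KB,\Psi(\mathcal Y)\}$, and use the parameters (2). Every batch sequence in $\mathcal Y$ satisfies*
$$B\sum_t\sum_{x\in X_t}s_t(x)\le1100L^2\rho\sqrt\chi,\qquad B\sum_t\sum_{x\in X_t}s_t(x)\,\mathbb I\{s_t(x)>\tau\}\le1100L^2\rho.$$

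**Proof.** We first show that $n_h\le d$ for $h\ge8h_0$. If not, then $\omega_n\ge2h_0$ for some $n>d$. There are two cases.

- If $d=T$, then $a_T=KB\omega_TT/\sqrt\chi\ge2\rho$.
- If $d<T$, let $m=\lfloor d\rfloor+1\le\min\{n,T\}$. Then $\sigma\sqrt{KTm}>\rho$. Also $\max\{1,m/A\}\le2\chi$, so the second term in $b_m$ is at least $2KTBh_0/\sqrt{2\chi}>\rho$. Thus $b_m>\rho$.

Both cases contradict $\rho\ge\Psi(\mathcal Y)$.

Now let $h\ge8h_0$ and $n=n_h\ge1$. Since $h\le4\omega_n$ and $n\le d\le T$,
$$KBhn\le4a_n\max\{1,n/\sqrt{AT}\}\le4\rho\sqrt\chi,\qquad \frac{B\lambda n}{h}\le\frac{BKTh_0^2}{h}\le\frac{\rho\sqrt\chi}{8}.\tag{8}$$
Consider the levels $h=2^j\cdot8h_0<1$ with $j\ge0$. By (3), there are at most $L$ of them, and each has $\log(2/h)\le L$. Every $s\in[0,1]$ satisfies $s\le8h_0+\sum_h2h\,\mathbb I\{s>h\}$. By Lemma 1 and (8), the first sum in the statement is at most
$$8\rho\sqrt\chi+256L^2\big(4+\tfrac18\big)\rho\sqrt\chi\le1100L^2\rho\sqrt\chi.$$
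This also proves the second bound when $\chi=1$.

If $\chi>1$, then $\tau=8\rho/(KB\sqrt{AT})\ge8h_0$. For $h\ge\tau$ we must have $n_h<\sqrt{AT}$, since otherwise $a_{n_h}\ge2\rho$. The first inequality in (8) therefore gives $KBhn_h\le4\rho$. Also $\lambda/h^2\le K/64$. Using the levels $h=2^j\tau<1$, the second sum is at most $256\cdot\frac{65}{64}\cdot4L^2\rho=1040L^2\rho$. ∎

Let $\bar\mu_t$ be the estimate (1) computed from the noiseless values of $f$. The bias omitted from the width is
$$e_t(x)=|f(x)-\bar\mu_t(x)|\,\mathbb I\{s_t(x)\le\tau\}.$$
Write $z(x)=(G+\lambda I)^{-1}\mathbf k(x)$ for the regression weights. Expanding the squares, as in Vakili et al. (2021), gives
$$s^2(x)=\Big\|k(x,\cdot)-\sum_jz_j(x)k(x_j,\cdot)\Big\|_k^2+\lambda|z(x)|^2.$$
Consequently,
$$|f(x)-\bar\mu(x)|\le Bs(x),\qquad |z(x)|\le s(x)/\sqrt\lambda.\tag{9}$$

**Lemma 3.** *For every $\rho\ge KB$ and every batch sequence, $\sum_t\sum_{x\in X_t}e_t(x)^2\le65\rho^2/(MT)$.*

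**Proof.** If $\chi=1$, then $\tau=0$ and $e_t=0$ by (9). Suppose $\chi>1$.

Let $y$ list the values of $f$ on all batches, and let $G$ be their kernel matrix. Let $r_t$ list $f-\bar\mu_t$ on $X_t$, and let $\Sigma_t$ be the posterior covariance of $X_t$ given the earlier batches. Block Cholesky factorization gives the batch form of the identity of Zhdanov and Kalnishkan (2013):
$$\sum_tr_t^\top(\Sigma_t+\lambda I)^{-1}r_t=y^\top(G+\lambda I)^{-1}y\le B^2.$$
The inequality holds because $yy^\top\preceq B^2G$.

Let $v_t$ be $r_t$ with the entries where $s_t>\tau$ set to zero. The block of $\Sigma_t$ on the remaining entries has trace at most $K\tau^2=64\lambda$. Thus $v_t^\top(\Sigma_t+\lambda I)v_t\le65\lambda|v_t|^2$. By Cauchy–Schwarz,
$$|v_t|^4=(v_t^\top r_t)^2\le65\lambda|v_t|^2\;r_t^\top(\Sigma_t+\lambda I)^{-1}r_t.$$
Hence $\sum_t|v_t|^2\le65\lambda B^2$, and (3) completes the proof. ∎

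**Lemma 4.** *Every nonempty polytope $\mathcal P$ of distributions on $\mathcal S_t$ has a cover that can be found with $2M_t$ linear optimizations over $\mathcal P$.*

**Proof.** This is a greedy design argument. Put $m=M_t$. For each $i\in[m]$, choose $p^{(i)}\in\mathcal P$ maximizing $q_i$, and let $y_0=\sum_iq(p^{(i)})$. Ignore the coordinates with $y_{0,i}=0$, since $q_i$ vanishes on $\mathcal P$ there.

For $j=1,\dots,m$, choose $p_j\in\mathcal P$ maximizing $\sum_iq_i(p)/y_{j-1,i}$, and put $y_j=y_{j-1}+q(p_j)$. Let $\pi$ be the average of all $2m$ chosen distributions, so that $q(\pi)=y_m/(2m)$.

We have $q_i(p_j)\le y_{0,i}\le y_{j-1,i}$ and $y_{m,i}\le(1+m)y_{0,i}$. Using $z\le2\log(1+z)$ on $[0,1]$, every $p\in\mathcal P$ satisfies
$$m\sum_i\frac{q_i(p)}{y_{m,i}}\le\sum_j\sum_i\frac{q_i(p_j)}{y_{j-1,i}}\le2\sum_i\log\frac{y_{m,i}}{y_{0,i}}\le2m\log(1+m).$$
So $\sum_iq_i(p)/q_i(\pi)\le4M\log(1+M)$. Cauchy–Schwarz and $q_i(p)^2\le q_i(p)$ give (5). ∎

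### A.2 Proof of Theorem 1(i)

An *epoch* is a maximal interval of rounds with the same guess $\rho$. Fix an epoch and condition on the history before it. For the analysis, continue its run through round $T$ with step 4 disabled. The actual epoch is an initial segment of this run, ending at a stopping time. The data in each layer form a batch sequence, and we use $\bar\mu_{t,\ell}$ and $e_{t,\ell}$ for the corresponding quantities.

**Step 1: noise.** This step is the independence argument of Auer (2002). Draw an independent copy $\xi_{t,i,\ell}$ of each noise variable for each layer, and use $\xi_{t,i,\ell_t}$ in round $t$. The layer is chosen before the outcomes are seen, so the law of the run is unchanged.

Whether round $t$ stops at layer $\ell$, and what it then plays, depend only on three things: that round's random seeds, the contexts stored in layers up to $\ell$, and the outcomes stored in layers below $\ell$. By induction on $t$, the pairs $(t,i)$ stored in layer $\ell$ are a function of the seeds and the noise copies of lower layers. They are therefore independent of the noise copies of layer $\ell$.

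Given these pairs, $\mu_{t,\ell}(x)-\bar\mu_{t,\ell}(x)$ is sub-Gaussian with parameter $\sigma|z(x)|$. By (3) and (9), this parameter is at most $Bs_{t,\ell}(x)/\sqrt\chi$. A union bound over at most $MTL$ triples, together with (9), gives an event $\mathcal E$ of probability at least $1-1/T$ on which
$$|\mu_{t,\ell}-f|\le w_{t,\ell}+e_{t,\ell}\quad\text{at }x_{t,i},\ \text{ for all }t,i,\ell.\tag{10}$$

**Step 2: regret in one round.** For each layer reached in round $t$, define
$$V_\ell=\max_{p\in\mathcal P_\ell}u_t(p,f),\qquad Z_{t,\ell}=\max_{p\in\mathcal P_\ell}\langle p,e_{t,\ell}\rangle,\qquad F_{t,\ell}=Z_{t,\ell}\,\mathbb I\{Z_{t,\ell}>\Delta_\ell\}.$$
Since $|f|\le B$, we have $|u_t(p,f)-u_t(p,0)|\le KB$. Thus $V_1$ is the optimal reward of the round, and every $p\in\mathcal P_1$ has regret at most $6KB$.

Suppose that $\mathcal E$ holds and $\ell<\ell_t$. The exploration test failed at layer $\ell$, so (10) and Assumption 1 give
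$$|u_t(p,\mu_{t,\ell})-u_t(p,f)|\le\Delta_\ell+Z_{t,\ell}\qquad(p\in\mathcal P_\ell).$$
If $Z_{t,\ell}\le\Delta_\ell$, a true maximizer over $\mathcal P_\ell$ survives elimination. Otherwise, the estimated maximizer survives and loses at most $4Z_{t,\ell}$. In both cases $V_{\ell+1}\ge V_\ell-4F_{t,\ell}$.

Every $p\in\mathcal P_{\ell+1}$ also satisfies
$$u_t(p,f)\ge V_\ell-4\Delta_\ell-2(\Delta_\ell+Z_{t,\ell})\ge V_\ell-8\Delta_\ell-2F_{t,\ell}.$$
Chaining these inequalities and using $F_{t,\ell}\le Z_{t,\ell}^2/\Delta_\ell$, we obtain
$$V_1-u_t(p_t,f)\le16\Delta_{\ell_t}+4\sum_{\ell<\ell_t}\frac{Z_{t,\ell}^2}{\Delta_\ell}+6KB\,\mathbb I\{\mathcal E^c\}.\tag{11}$$
The left side is the expected regret of the round, given everything before $S_t$ is drawn. We now sum (11) over the epoch. The last term contributes at most $6\rho$ in expectation.

**Step 3: exploration and audits.** In an exploration round, $\Delta_{\ell_t}<\langle p_t,w_{t,\ell_t}\rangle$. The right side is the conditional expected increment of a counter. An increment is at most $(\beta+1)KB$, so each counter ends the epoch at most at $1101(\beta+1)L^2\rho$. Hence the expected sum of $\Delta_{\ell_t}$ over the exploration rounds of the epoch is at most $1101(\beta+1)L^3\rho$.

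Layer $\ell$ has at most $\eta_\ell T$ audits in expectation. So the expected sum of $\Delta_{\ell_t}$ over audit rounds is at most $\sum_\ell\eta_\ell T\Delta_\ell\le L\rho$.

**Step 4: omitted bias.** Fix $\ell$. If $\eta_\ell=1$, then $\ell<\ell_t$ never occurs. Otherwise $\eta_\ell\Delta_\ell=\rho/T$.

Let $I_t$ indicate that round $t$ reaches the coin toss at layer $\ell$, and let $\pi_t$ be the cover of $\mathcal P_\ell$ in that round. Both are determined before the toss, as is $e_{t,\ell}$. With probability $\eta_\ell$, a sample from $\pi_t$ is then stored in layer $\ell$. Lemma 3 holds for every realization of that layer, so
$$\eta_\ell\,\mathbb E\sum_tI_t\langle\pi_t,e_{t,\ell}^2\rangle\le\frac{65\rho^2}{MT}.$$
Since $\mathbb I\{\ell<\ell_t\}\le I_t$, property (5) gives
$$\mathbb E\sum_t\mathbb I\{\ell<\ell_t\}\frac{Z_{t,\ell}^2}{\Delta_\ell}\le\frac{4M\log(1+M)}{\eta_\ell\Delta_\ell}\cdot\frac{65\rho^2}{MT}=260\rho\log(1+M).$$

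**Step 5: summing over epochs.** By Steps 2–4, an epoch with guess $\rho$ has expected regret at most
$$C\rho\big(\beta L^3+L\log(1+M)\big)\le C'\rho\log^{7/2}(MT).$$
Let $\rho^*=\max\{KB,\Psi(\mathcal X_{\overline T})\}$. By (4) and Lemma 2, no counter exceeds its threshold once $\rho\ge\rho^*$. The guesses that can be used therefore sum to at most $4\rho^*$. ∎

### A.3 Proof of Theorem 1(ii)

It suffices to construct, for each $n\le T$ with $\omega_n>0$, one sequence forcing regret $cb_n$ and one forcing regret $ca_n$.

Choose $n$ contexts whose kernel matrix is at least $(\omega_n/2)^2I$, and put $r=B\omega_n/2$. Every vector of Euclidean norm at most $r$ is the vector of values on these contexts of some admissible $f$.

A *bundle* is a super arm made of $K$ base arms with the same context. A round can offer $\lfloor A\rfloor$ disjoint bundles. Rewards are additive, and any unused round offers only the empty super arm.

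**The term $b_n$.** We adapt the argument of Auer et al. (2002). Assume $\sigma>0$, since otherwise $b_n=0$. Set
$$m=\min\{\lfloor A\rfloor,n\},\quad Q=\lfloor n/m\rfloor,\quad J=\lfloor T/Q\rfloor,\quad\varepsilon=\min\Big\{\frac r{\sqrt Q},\ \frac\sigma2\sqrt{\frac m{KJ}}\Big\}.$$
Form $Q$ disjoint groups of $m$ contexts. Offer the bundles of each group, together with the empty super arm, for $J$ rounds.

Independently in each group, give one uniformly chosen context the value $\pm\varepsilon$ with a uniform sign. Give all other contexts the value zero. This is admissible because $Q\varepsilon^2\le r^2$.

Fix a group and condition on the values in the other groups. Let $N_j$ count the plays of its $j$-th bundle. Let $P_{j,\pm}$ be the law of the run when context $j$ has value $\pm\varepsilon$, and let $P_0$ be the law when the whole group is zero. The group's average regret is
$$\frac{K\varepsilon}{2m}\sum_{j=1}^m\big(J-\mathbb E_{j,+}N_j+\mathbb E_{j,-}N_j\big).$$
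The chain rule gives $\mathrm{KL}(P_0\|P_{j,\pm})=K\varepsilon^2\,\mathbb E_0N_j/(2\sigma^2)$. By Pinsker's inequality, Jensen's inequality and $\sum_jN_j\le J$,
$$\frac1m\sum_j\big(\mathbb E_{j,+}N_j-\mathbb E_{j,-}N_j\big)\le\frac{J\varepsilon}{\sigma}\sqrt{\frac{KJ}{m}}\le\frac J2.$$
The total average regret is therefore at least $QJK\varepsilon/4\ge KT\varepsilon/8$. Finally, $1/Q\ge\min\{1,A/(2n)\}$ and $m/J\ge n/(2T)$. These imply $KT\varepsilon\ge cb_n$.

**The term $a_n$.** This construction follows the apple tasting idea of Helmbold et al. (2000). We may assume $n\le\sqrt{AT}$, because replacing a larger $n$ by $\lfloor\sqrt{AT}\rfloor$ lowers $a_n$ by at most a factor of two.

If $n=1$, offer the one bundle and the empty super arm for one round, with value $\pm r$. The average regret is $Kr/2\ge ca_1$.

If $n\ge2$, call one context *safe* and give it the value $\varepsilon=r/\sqrt5$. Set
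$$m=\min\{\lfloor A\rfloor-1,n-1\},\qquad Q=\lfloor(n-1)/m\rfloor,\qquad J=\lfloor T/Q\rfloor.$$
From the other contexts, form $Q$ disjoint groups of $m$ *candidates*. There are $Qm\ge n/2$ candidates. Offer the bundles of each group, together with the safe bundle, for $J$ rounds.

We have $J\ge n/6$. Indeed, if $m=n-1$, then $J=T\ge n$. Otherwise $m\ge A/3$, and so $J\ge T/(2Q)\ge AT/(6n)\ge n/6$.

Run the policy with all candidates equal to zero. If it tries at least half of them in expectation, its regret is at least $K\varepsilon n/4$.

Otherwise, some candidate is never tried with probability at least $1/2$. Raise its value to $2\varepsilon$, which is admissible because $5\varepsilon^2=r^2$. With the same noise and seeds, the two runs agree until that candidate is played. The new instance therefore has expected regret at least $K\varepsilon J/2\ge K\varepsilon n/12$.

In both cases the regret is at least $ca_n$. ∎

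### A.4 Proofs of Remark 1 and Corollary 1

**Remark 1.** In this case $a_n\le b_n$ and $b_n^2=T\min\{n,T\omega_n^2\}$. Sampling each of $n$ contexts $\lfloor T/n\rfloor$ times gives
$$2\gamma_T\ge n\log(1+\lfloor T/n\rfloor\omega_n^2)\ge cb_n^2/T.$$
Conversely, let $n\le T$ be the least index with $T\omega_n^2\le n$. Then (7) gives $\gamma_T\le Cn\log(2T)$. We also have $Tn\le2\Psi(\mathcal X)^2$, because $b_1^2=T$ and, if $n\ge2$, $b_{n-1}^2=T(n-1)$. ∎

**Corollary 1.** For $n\ge T$ we have $b_n\le a_T$. So the maximum of $b_n$ in (6) may be taken over all $n\ge1$. With $B=\sigma=1$,
$$b_n=\sqrt{KTn}\,\min\big\{1,\ \omega_n\sqrt{KT/n},\ \omega_n\sqrt{MT}/n\big\}.\tag{12}$$
For the RBF and Matérn kernels, the constants below may depend on $D$ and the kernel.

*Linear kernel.* Here $\omega_n=\mathbb I\{n\le D\}$. Substituting in (6) and (12) gives the claim.

*RBF kernel.* Let $l$ be the lengthscale. Keep the terms of degree below $p$ in the Taylor series of the factor $\exp(x^\top y/l^2)$. This writes $k$ as a kernel of rank at most $p^D$ plus a positive semidefinite remainder with diagonal at most $(D/l^2)^p/p!$.

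For $n=p^D+1$, it follows that $\omega_n^2\le n(D/l^2)^p/p!$. By monotonicity, $\omega_n\le C\exp(-n^{1/D})$ for all $n$. Hence $a_n\le CK$ and $b_n\le C\sqrt{KT\log^D(2KT)}$. In the other direction, $a_1=K$ and $b_1=\sqrt{KT}$.

*Matérn kernel.* We verify the standard estimate $\omega_n\asymp n^{-\nu/D}$. The spectral density is comparable to $(1+|\zeta|^2)^{-\nu-D/2}$. So the RKHS norm on $\mathbb R^D$ is equivalent to the Sobolev norm of order $\nu+D/2$.

For the lower bound, take $n$ grid points with spacing $r\asymp n^{-1/D}$. Interpolate a vector $v$ by disjoint translates of one smooth bump scaled to diameter $r$. The interpolant has Sobolev norm of order $j$ at most $Cr^{D/2-j}|v|$ for integer $j$. Hölder's inequality on the Fourier side extends this to $j=\nu+D/2$. Thus $v^\top G^{-1}v\le Cr^{-2\nu}|v|^2$, which gives $\omega_n\ge cr^\nu$.

For the upper bound, fix an integer $p>\nu$, and let $P$ be the dimension of the space of polynomials of degree below $p$. Among any $n>P$ points, some $P+1$ lie in a cube of side $r\le Cn^{-1/D}$. Choose a unit vector $v$ supported on these points that annihilates those polynomials. Taylor's theorem gives
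$$\Big|\sum_jv_je^{\mathrm i\zeta^\top x_j}\Big|\le C\min\{1,r|\zeta|\}^p.$$
Integrating the square against the spectral density gives $v^\top Gv\le Cr^{2\nu}$.

It follows that $\max_{n\le T}a_n\asymp K\min\{T,\sqrt{AT}\}^{(1-\nu/D)_+}$. By (12), $\max_nb_n\asymp\sqrt{KTn^*}$, where
$$n^*=\min\big\{(KT)^{D/(2\nu+D)},\ (MT)^{D/(2\nu+2D)}\big\}.$$
These are the two stated summands. If $\sigma=0$, every $b_n$ vanishes. ∎

### A.5 Proof of Theorem 2

**Upper bound.** By monotonicity and Assumption 1, every $S$ satisfies
$$u_t(S,f)\le u_t(S,U_t)+\sum_{i\le M_t}(f-U_t)_+(x_{t,i}).$$
The oracle guarantee then bounds the $\alpha$-regret of round $t$ by
$$\sum_{i\le M_t}(f-U_t)_+(x_{t,i})+\sum_{i\in S_t}|U_t-f|(x_{t,i}).$$
Given the history and $S_t$, the value $f(x)$ is $\mathcal N(\mu_t(x),s_t^2(x))$ with $s_t\le1$. The first sum has expectation at most $Me^{-\beta_t/2}$, and these bounds total at most $1$. The second has conditional expectation at most $(\sqrt{\beta_T}+1)\sum_{i\in S_t}s_t(x_{t,i})$.

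Apply Lemma 2 with $B=1$, $A=T$ and $\rho=\max\{K,\Psi_{\rm GP}(\mathcal X_{\overline T})\}$. Then $\chi=1$, and the regularizer in (2) is at least $\sigma^2$. Since $s_t$ is nondecreasing in the regularizer,
$$\sum_t\sum_{i\in S_t}s_t(x_{t,i})\le1100L^2\rho.$$
This proves the upper bound.

**Lower bound.** Fix $n\le T$ with $\omega_n>0$. Choose $n$ contexts with kernel matrix $G\succeq\omega^2I$, where $\omega=\omega_n/2$, and cycle through them. In each round, offer two disjoint bundles $S^+$ and $S^-$ with the current context $x$. For a parameter $\varepsilon>0$, use the rewards
$$u(S^\pm,v)=\frac12\sum_{i\in S^\pm}\big(v_i\pm\varepsilon\sin(v_i/\varepsilon)\big).$$
These are monotone and satisfy Assumption 1. The law of the observations does not depend on which bundle is played.

Suppose the posterior standard deviation of $f(x)$ is at least $2\varepsilon$, and put $Y=\sin(f(x)/\varepsilon)$. Under the posterior, the Gaussian characteristic function gives
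$$|\mathbb EY|\le e^{-2},\qquad \mathbb E|Y|\ge\mathbb EY^2\ge(1-e^{-8})/2.$$
Either choice then has conditional expected regret at least $\frac{K\varepsilon}2(\mathbb E|Y|-|\mathbb EY|)\ge K\varepsilon/6$.

Even given the exact values at the other $n-1$ contexts, the variance at context $i$ is $1/(G^{-1})_{ii}\ge\omega^2$. After $j$ noisy observations of that context, its posterior variance is therefore at least $(\omega^{-2}+j/\sigma^2)^{-1}$.

In the first $n$ rounds $j=0$, so the choice $\varepsilon=\omega/2$ forces regret at least $cKn\omega_n$. In every round $j\le KT/n$, so the choice
$$\varepsilon=\tfrac12\big(\omega^{-2}+KT/(n\sigma^2)\big)^{-1/2}$$
forces regret at least $c\min\{KT\omega_n,\sigma\sqrt{KTn}\}$. Taking the better of the two choices and maximizing over $n$ completes the proof. ∎
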